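# The Observational Power of Atomic Instructions on Release-Acquire Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A peephole optimisation is valid if no surrounding program can use it to produce a new behaviour. Validity therefore depends on the atomic instructions that the surrounding program may execute. We determine this dependence in the setting of Dodds, Batty and Gotsman: sequential, loop-free code-blocks with release-acquire accesses, fences, and non-atomic accesses whose races are undefined. The value domain is finite and has at least three elements. For arbitrary sets of deterministic single-variable read-modify-write instructions, we characterise exactly when one set invalidates every optimisation that another does. On blocks without non-atomics, swap, fetch-and-add and compare-and-swap (CAS) have equal power. With non-atomics, swap and fetch-and-add are incomparable, and strictly weaker than CAS. Load-link/store-conditional has exactly three levels of power, according to whether zero, one, or at least two accesses may separate its halves. The lowest level is that of CAS, and the levels differ even on blocks whose only accesses are atomic loads and stores. The classification rests on a denotation that is fully abstract, in the presence of races, for every such set of read-modify-write instructions.

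## 1 Introduction

*Context and objectives.* A compiler that rewrites a block of concurrent code does not know what the block will be linked with. It must allow for every context that the language can express. If the language gains an atomic instruction, there are more contexts, and an optimisation that used to be valid may stop being so.

Dodds, Batty and Gotsman [8] meet this issue when proving full abstraction for a fragment of C11. They add load-link/store-conditional (LL-SC) to the language, although C11 does not have it. They state that LL-SC lets contexts observe more than CAS does, and that it is needed for full abstraction with non-atomics [8, §3.7, §8]. They give no transformation that tells the two instructions apart. It is therefore unclear whether LL-SC is a convenience of their proof or changes which optimisations are valid.

We ask the general question. *Given two sets of atomic instructions, when is every optimisation that is valid against the first also valid against the second?*

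*Approach.* We represent a context by a *script*: a partial order of the actions that it intends to perform. A context can check that it is following its script and stop otherwise. However, it can check the result of a read-modify-write only after the write has taken effect. By then the block may have read this *stray* write and gone on to race, which makes the program undefined and useless as a counter-example. An instruction with more unintended outcomes can therefore be a *weaker* observer. Our denotation accounts for strays, and so shows when one instruction can replace another. For the converse, we construct transformations that a context can invalidate only by using an instruction of a prescribed kind.

*Contributions.* We work with sequential loop-free blocks in the release-acquire and non-atomic model of [8], over a finite domain of at least three values.

First, we give a fully abstract denotation for every set of deterministic single-variable read-modify-writes (Theorem 1). To our knowledge, none was known with non-atomics even for CAS.

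Second, we classify all such sets by observational power. Without non-atomics, only the available transitions between values matter (Theorem 2). With non-atomics, it also matters how transitions are grouped into instructions (Theorem 3).

Third, we classify LL-SC by the number of accesses allowed between its halves (Theorem 6). This proves the assertion of [8] that LL-SC is stronger than CAS, and shows that the gap exists without non-atomics. Any denotation adequate for unrestricted LL-SC must reject some atomic load/store optimisations that are valid against all read-modify-writes.

## 2 Observation and Instruction Sets

*Instructions.* Let $\mathsf{Val}=\mathbb Z_n$ with $n\ge3$. An *instruction* is a partial function $f$ on $\mathsf{Val}$, which we identify with its set of *transitions* $(a,f(a))$. The command $l:=\mathtt{rmw}_f(x)$ reads a value $a$ from $x$ into $l$ and, if $f(a)$ is defined, atomically writes $f(a)$. The standard examples are

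$$\mathsf{cas}_{a,b}=\{(a,b)\},\qquad \mathsf{swap}_b=\{(a,b)\mid a\in\mathsf{Val}\},\qquad \mathsf{add}_c=\{(a,a+c)\mid a\in\mathsf{Val}\}.$$

We write $\mathsf{CAS}$, $\mathsf{Swap}$ and $\mathsf{Add}$ for the three families, and $\mathsf{id}$ for the identity function. A command with operands in local variables is a finite case distinction over instructions.

*Instruction sets.* Every context may use loads, stores and fences. An *instruction set* $I$ determines what else an *$I$-context* may use. We consider two kinds.

- A *value-based* set is any set $F$ of instructions. It permits $\mathtt{rmw}_f$ for $f\in F$, and no LL-SC.
- For $0\le k\le\infty$, the set $\mathsf{LL}_k$ permits every $\mathtt{rmw}_f$. It also permits LL-SC pairs whose *window*, the sequence of memory actions between the LL and the SC, has length at most $k$.

Since an SC may always fail, $\mathsf{LL}_0$ includes weak CAS.

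*Observational refinement.* Some global variables are *observable*, and blocks do not access them. A program is *safe* if none of its executions has a race. Following [8], $P_1\preccurlyeq P_2$ means that if $P_2$ is safe, then $P_1$ is safe and each execution of $P_1$ is matched by one of $P_2$. The matching execution must have the same observable actions, with no more happens-before edges among them. For blocks, we define

$$B_1\preccurlyeq_I B_2\iff C(B_1)\preccurlyeq C(B_2)\text{ for every $I$-context }C.$$

In this case the transformation $B_2\rightsquigarrow B_1$ is *valid against $I$*. The blocks themselves may use any instruction.

*Observational power.* We write $I\ge J$ if every transformation valid against $I$ is valid against $J$. We write $I\ge_{\mathsf{at}}J$ if this holds for *atomic blocks*, those without non-atomic accesses. The symbols $\equiv$ and $<$ denote the induced equivalence and strict order.

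## 3 Language and Memory Model

### 3.1 Programs and Actions

We use the loop-free language of [8], extended with $\mathtt{rmw}_f$. It has local assignments, loads, stores, fences, LL-SC, conditionals, and sequential and parallel composition. Each global variable is either atomic or non-atomic, and non-atomic variables admit only loads and stores. Fresh variables of every kind are available.

A context has one hole $\{-\}$, and a block has no parallel composition. An LL-SC pair cannot span the hole, a parallel composition or another SC. We write `require` $E$ for a conditional that skips the rest of its thread, or of the enclosing braces, unless $E$ holds.

The thread-local semantics gives each program a set of *pre-executions*. These are sets of actions ordered by *sequenced-before*, $\mathsf{sb}$, in which reads return arbitrary values. A pre-execution of a block is a sequence, called a *trace*.

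The actions are loads $\mathsf R(x,a)$, stores $\mathsf W(x,a)$, and updates $\mathsf U(x,a,b)$, which read $a$ and write $b$. We mark non-atomic actions by $\mathsf{na}$. An $\mathtt{rmw}_f$ yields an update, or a load if $f$ is undefined at the value read. A fence is an update $\mathsf U(\mathit{fen},0,0)$ of a variable used for nothing else. Markers $\mathsf{call}(\sigma)$ and $\mathsf{ret}(\sigma')$ record the local variables at the two ends of the block.

An LL yields a load. A successful SC yields a store *linked* to that load, and we call the load its *link*. A failed SC yields nothing. An update counts as a linked write that is its own link.

### 3.2 Executions

A *graph* consists of actions with their links, a strict partial order $\prec$, a reads-from relation $\mathsf{rf}$, and a modification order $\mathsf{mo}$. Each variable has an initial write of $0$, which precedes all non-initial actions. The graph is *consistent* if it satisfies four axioms.

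- RF: each read reads from one $\prec$-earlier write of the same variable and value, called its *source*.
- MO: $\mathsf{mo}$ totally orders the writes to each atomic variable, and includes $\prec$ on them.
- COH: no read is $\prec$-preceded by a write to its variable that is later than its source. Here "later" refers to $\mathsf{mo}$ for atomic variables and to $\prec$ for non-atomic ones.
- ATOM: a linked write is the immediate $\mathsf{mo}$-successor of the source of its link.

A *race* is a pair of $\prec$-unordered actions on one non-atomic variable, at least one of them a write.

An *execution* is a consistent graph over a pre-execution in which $\prec$ is *happens-before*, $\mathsf{hb}$. This is the order generated by initialisation, $\mathsf{sb}$, and $\mathsf{rf}$ on atomic variables.

We write ${\downarrow}e$ for $e$ together with its $\prec$-predecessors, and ${\uparrow}e$ dually. Given $\prec$, each axiom concerns one variable at a time. Consistency is also preserved by restriction to a downward-closed set.

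### 3.3 Differences from the Original Model

Apart from adding $\mathtt{rmw}_f$, we adjust [8] in two ways. Initial values are explicit writes, so ATOM also constrains a link that reads an initial value. A successful LL-SC pair with an empty window is represented by one update. This representation changes nothing, because every $\mathsf{hb}$-path through either half passes through both.

## 4 Denotations of Code-Blocks

Fix two blocks to be compared. Let $V$ be the set of global variables that they mention, including $\mathit{fen}$ if either has a fence. The markers record the local variables that they mention.

### 4.1 Scripts

A *script* $\Sigma=(N,<)$ is a finite strict partial order of *nodes*. The nodes are two markers $\mathsf{call}(\sigma)<\mathsf{ret}(\sigma')$ and some actions on $V$.

Each update node is labelled with an instruction containing its transition. The nodes on $\mathit{fen}$ are all fences, with the fixed label $\{(0,0)\}$. An atomic store node may be linked to an earlier load node on the same variable, with distinct stores having distinct links.

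The *$I$-scripts* are defined as follows:

- for value-based $F$, those without linked stores whose non-fence labels lie in $F$;
- for $\mathsf{LL}_0$, those without linked stores;
- for $\mathsf{LL}_k$ with $k\ge2$, all scripts.

### 4.2 Runs

A *run* of a block $B$ on $\Sigma$ is a consistent graph made up of the initial writes on $V$ and three further parts.

1. *Completed nodes.* There is a $<$-downward-closed set $D\subseteq N$, on which $\prec$ coincides with $<$.
2. *Block actions.* If $\mathsf{call}\in D$, there is a prefix of a trace of $B$ from $\sigma$, ordered by $\prec$ after $\mathsf{call}$. If also $\mathsf{ret}\in D$, the trace is complete, ends in $\sigma'$, and precedes $\mathsf{ret}$.
3. *Strays.* Let $u\notin D$ be a write or a non-atomic load whose predecessors all lie in $D$. The run may contain one *stray* action $\tilde u$ on the same variable. It follows those predecessors, and precedes no node of $D$.

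The stray of a store is a copy of it, with the same link if it has one. The stray of a non-atomic load may read any value. The stray of an update labelled $f$ is an update performing any transition of $f$.

A run is *full* if $D=N$. A full run has no strays, so it does not depend on the labels.

### 4.3 Comparing Denotations

The denotation of $B$ consists of two sets of scripts. $\mathsf{Race}(B)$ contains those on which $B$ has a run with a race, and $\mathsf{Pass}(B)$ those on which it has a full run. We write $B_1\sqsubseteq_I B_2$ if every $I$-script $\Sigma\notin\mathsf{Race}(B_2)$ satisfies

$$\Sigma\notin\mathsf{Race}(B_1)\qquad\text{and}\qquad\big(\Sigma\in\mathsf{Pass}(B_1)\implies\Sigma\in\mathsf{Pass}(B_2)\big).$$

A script $\Sigma$ *separates* $B_1$ from $B_2$ if $\Sigma\notin\mathsf{Race}(B_2)$ and either $B_1$ has a full run on $\Sigma$ with a race, or $\Sigma\in\mathsf{Pass}(B_1)\setminus\mathsf{Pass}(B_2)$.

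**THEOREM 1 (FULL ABSTRACTION).** *Let $I$ be value-based, or $\mathsf{LL}_k$ with $k\ne1$. The following are equivalent:*

1. *$B_1\preccurlyeq_I B_2$;*
2. *$B_1\sqsubseteq_I B_2$;*
3. *no $I$-script separates $B_1$ from $B_2$.*

The proof is in §A.

*Why runs may be incomplete.* A racy run need not extend to a full one. This differs from the relation $\sqsubseteq^{\mathsf{NA}}_{\mathsf q}$ of [8, §7.2], which takes prefixes only of complete executions containing all the context actions. That requirement is too strong for the full abstraction stated in [8, Theorem 6]. Consider the block

```
l1 := loadNA(x); l2 := load(y); l3 := loadNA(x); store(u,l2); store(v,l3)
```

Exchanging its second and third commands is the valid transformation discussed in [8, §7.2]. Take context actions $\mathsf W_{\mathsf{na}}(x,1)<\mathsf W(y,1)$, together with $\mathsf R(u,1)$ and $\mathsf R(v,0)$ after $\mathsf{ret}$. The transformed block has a complete execution with these actions. The original has none, since $\mathtt{l2}=1$ forces $\mathtt{l3}=1$. Thus $\sqsubseteq^{\mathsf{NA}}_{\mathsf q}$ rejects a valid transformation. In our denotation, the original block has an incomplete run with a race.

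## 5 Separating Transformations

All our separations use one construction. A *pattern* is a sequence of actions, read as code that performs them in turn and `require`s each read to have the stated outcome. An update is implemented by a CAS.

Given a *target* pattern $t$ and *alternatives* $s_1,\dots,s_m$, we define:

```
B1:  r := 0; { select(0); t; r := 1 }; clear
B2:  r := 0; { select(m); if (i = 0) { t } else { s_i; r := 1 } }; clear
```

The command `select(m)` first requires that a load of a fresh atomic variable $z$ returns $0$. It then loads $z$ up to $m+1$ more times, stopping at the first non-zero value, and requires the last value to be $1$. The index $i\in\{0,\dots,m\}$ is the number of zeros among these further loads, and is held in the control flow. The command `clear` resets all locals used by either block, except $r$.

Whenever $B_1$ gets past its selection, $B_2$ can obtain any index by rereading the old value of $z$. If $B_1$ returns $r=0$, then $B_2$ can imitate it. If $B_1$ returns $r=1$, then $B_2$ needs one of the alternatives to do so. We underline the actions that an alternative adds to the target.

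## 6 Value-Based Instructions

### 6.1 Atomic Blocks

We write $\bigcup F$ for the set of all transitions of instructions in $F$.

**THEOREM 2 (POWER ON ATOMIC BLOCKS).** *For value-based $F$ and $G$, we have $F\ge_{\mathsf{at}}G$ if and only if $\bigcup G\subseteq\bigcup F$.*

Sufficiency holds because labels do not matter when there are no races. For necessity we detect a single transition $(a,b)$. Choose $c\notin\{a,b\}$, let $\pi=\mathsf W(y,0)\,\mathsf W(x,a)$, and take the target $\pi\,\mathsf U(x,b,c)$ with alternatives

$$\begin{array}{lll}
\text{(1a)}&\pi\;\mathsf U(x,b,c)\;\underline{\mathsf R(y,0)}\\
\text{(1b)}&\pi\;\underline{\mathsf W(x,c)}\;\mathsf U(x,b,c)\\
\text{(1c)}&\pi\;\underline{\mathsf R(x,v)}\;\mathsf U(x,b,c)&\text{for }v\notin\{a,b\}.
\end{array}$$

In §C we show that this transformation is valid against $F$ exactly when $(a,b)\notin\bigcup F$.

### 6.2 Blocks with Non-Atomics

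**THEOREM 3 (POWER ON ALL BLOCKS).** *For value-based $F$ and $G$, we have $F\ge G$ if and only if*

$$\forall g\in G.\ \ \forall(a,b)\in g.\ \ \exists f\in F.\quad (a,b)\in f\ \text{ and }\ f\subseteq g\cup\mathsf{id}.$$

In words, the replacement for $g$ must perform the intended transition, and may change a value only as $g$ would. Extra identity transitions are harmless, because a stray identity update can be deleted from a run.

For necessity, fix $(a,b)\in g$. Let $\theta=\mathsf W(x,a)$ if $a\ne b$, and $\theta=\mathsf U(x,a,a)$ if $a=b$. Put

$$\pi=\mathsf W(x,a)\;\mathsf W_{\mathsf{na}}(d,0)\;\mathsf W(p,1),\qquad\tau=\mathsf R(q,1)\;\mathsf R_{\mathsf{na}}(d,1).$$

The target is $\pi\,\tau$, and the alternatives are

$$\begin{array}{lll}
\text{(2a)}&\pi\;\underline{\theta}\;\tau\\
\text{(2b)}&\pi\;\underline{\mathsf R(x,v)}\;\tau&\text{for }v\ne a\\
\text{(2c)}&\pi\;\underline{\mathsf W(x,v)\;\mathsf R(x,v')\;\mathsf W_{\mathsf{na}}(d,0)}&\text{for }(v,v')\notin g\cup\mathsf{id}.
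\end{array}$$

The target completes only if the context writes $d$ between $\pi$ and $\tau$. To defeat (2a) and (2b), the context must also update $x$, without ordering this update against its write to $d$. Alternative (2c) then feeds that update every possible value. If the instruction has a transition outside $g\cup\mathsf{id}$, the block sees the result and races. The full proof is in §C.

### 6.3 Consequences

**COROLLARY 4.** *The sets $\mathsf{Swap}$, $\mathsf{Add}$ and $\mathsf{CAS}$ have equal power on atomic blocks. On all blocks, $\mathsf{Swap}$ and $\mathsf{Add}$ are incomparable, $\mathsf{Swap}\cup\mathsf{Add}<\mathsf{CAS}$, and $\mathsf{CAS}\ge F$ for every value-based $F$. Value-based sets induce exactly $2^{n^2}$ refinement relations on atomic blocks, and at least $2^{(n-1)^n}$ on all blocks.*

*Proof.* Each of the three families has all $n^2$ transitions. The only members of $\mathsf{Swap}\cup\mathsf{Add}$ containing $(0,1)$ are $\mathsf{swap}_1$ and $\mathsf{add}_1$. The first contains $(2,1)$ and the second $(1,2)$. Neither transition lies in the other instruction, in $\mathsf{cas}_{0,1}$, or in $\mathsf{id}$. This gives the separations. CAS is greatest because $(a,b)\in g$ implies $\mathsf{cas}_{a,b}\subseteq g$.

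Every set of transitions has the form $\bigcup F$, which gives the first count. For sets of total functions without fixed points, the condition of Theorem 3 reduces to $G\subseteq F$. There are $(n-1)^n$ such functions, which gives the second. ∎

The finer distinctions of Theorem 3 disappear when the original block is straight-line load/store code.

**THEOREM 5 (STRAIGHT-LINE BLOCKS).** *Let $B_2$ be a sequence of assignments, fences, and atomic or non-atomic loads and stores. For value-based $F$ and $G$ with $\bigcup G\subseteq\bigcup F$, and any block $B_1$, if $B_1\preccurlyeq_F B_2$ then $B_1\preccurlyeq_G B_2$.*

We prove this in §C as well.

## 7 Load-Link and Store-Conditional

**THEOREM 6 (POWER OF LL-SC).** *Both on atomic blocks and on all blocks,*

$$\mathsf{CAS}\ \equiv\ \mathsf{LL}_0\ <\ \mathsf{LL}_1\ <\ \mathsf{LL}_2\ \equiv\ \mathsf{LL}_\infty.$$

*The strict inequalities are witnessed by blocks whose only accesses are atomic loads and stores. The top level is attained by $\mathsf{LL}_2$-contexts without $\mathtt{rmw}$ commands.*

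The last sentence identifies the top level with the contexts of [8]. Two accesses suffice because a thread can signal a helper after its LL, and read the helper's reply before its SC.

For strictness, let $k\in\{0,1\}$ and $\pi=\mathsf W(y_0,0)\cdots\mathsf W(y_k,0)\,\mathsf W(x,0)$. The target is $\pi\,\mathsf R(x,1)$. The alternatives, for $0\le i\le k$ and $v\ne0$, are

$$\begin{array}{ll}
\text{(3a)}&\pi\;\underline{\mathsf W(x,2)}\;\mathsf R(x,1)\\
\text{(3b)}&\pi\;\underline{\mathsf R(x,v)\;\mathsf R(y_i,0)}\;\mathsf R(x,1)\\
\text{(3c)}&\pi\;\underline{\mathsf R(y_i,v)\;\mathsf W(x,0)}\;\mathsf R(x,1).
\end{array}$$

To defeat (3a), the context must change $x$ by a linked write. To defeat (3b), it must first change every $y_i$. To defeat (3c), it must make those changes inside the window, since otherwise the block can notice one and rewrite $x=0$ undetected. The window therefore needs $k+1$ actions. We make this precise in §D.

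## 8 Related Work

The closest work is that of Dodds, Batty and Gotsman [8], which builds on library abstraction for C11 [2] and on the release-acquire model of Lahav et al. [13]. Our scripts adapt their block-local executions, merging the context relation and the guarantee into one order. The watchdog variables and the completion argument in §A also come from [8]. Strays, the dependence on instruction sets, and the separating transformations are new here. Comparing programs by the tests they pass goes back to De Nicola and Hennessy [6].

Under sequential consistency, Brookes [3] proves full abstraction using an atomic command over the whole memory. Svyatlovskiy, Mermelstein and Lahav [14] show that this command matters, and give a semantics for single-variable primitives that is fully abstract for loop-free code. They also consider contexts without read-modify-writes. Thus it is known that validity can depend on the primitives of the context. We order all deterministic single-variable read-modify-write sets, on a relaxed model with undefined races, and place LL-SC above them.

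Dvir, Kammar and Lahav [9] give an adequate trace semantics for release-acquire. It supports higher-order and parallel code, but does not treat non-atomics. Kavanagh and Brookes [12] give a pomset semantics for C11-style memory, and Cho et al. [5] give a sound sequential method for validating optimisations. These works do not characterise validity exactly. Gopalakrishnan et al. [10] study how valid transformations vary with the memory model, whereas we fix the model and vary the instructions. De Vilhena et al. [7] extend the C/C++ model with inline assembly, which is one way for contexts to acquire new instructions.

Herlihy's hierarchy [11] ranks primitives by the objects they implement, and Castañeda et al. [4] study implementability on weak memory. Observational power is a different order. CAS and LL-SC have the same consensus number, as do swap and fetch-and-add, yet we separate both pairs. Implementations of LL-SC from CAS [1] do not contradict Theorem 6. They need every writer to follow a protocol, and the block follows none.

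## 9 Conclusions

We have determined how validity in a release-acquire model depends on the read-modify-write and LL-SC instructions of the context. Two independent effects are at work. LL-SC can detect writes that leave a value unchanged, and this matters even without races. Undefined races make the unintended transitions of an instruction matter as well.

Within this model, a language that has CAS can add any deterministic single-variable read-modify-write without invalidating a block transformation. It cannot add LL-SC with non-empty windows. Our separating transformations are purpose-built, and we do not claim that compilers perform them. We have not treated relaxed or sequentially consistent accesses, loops, or multi-variable instructions.

## A Proof of Theorem 1 (full abstraction)

### A.1 Loose executions

A *partial* execution is defined like an execution, but over an $\mathsf{sb}$-prefix of a pre-execution. In a *loose* execution, partial or complete, $\prec$ may be any order that contains $\mathsf{sb}$ and makes the graph consistent.

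**LEMMA 7 (TIGHTENING).** *A loose partial execution of a safe program has no race, and remains consistent when $\prec$ is replaced by $\mathsf{hb}\subseteq{\prec}$.*

*Proof.* Any partial execution can be completed without changing $\mathsf{hb}$ on its actions. Run the remaining commands one at a time. Atomic reads take the $\mathsf{mo}$-last write, atomic writes go last in $\mathsf{mo}$, and SCs fail. A non-atomic read takes an $\mathsf{hb}$-maximal write among its predecessors. Hence a safe program has no partial execution with a race.

Now take a loose partial execution. RF gives $\mathsf{hb}\subseteq{\prec}$. Replacing $\prec$ by $\mathsf{hb}$ preserves every axiom except possibly RF for a non-atomic read. Suppose it fails, and let $r$ be a $\prec$-minimal offending read, with source $w$.

Restrict to the $\prec$-past ${\downarrow}r$. There $r$ is $\mathsf{sb}$-maximal, so we may change its value. Redirect it to an $\mathsf{hb}$-maximal write among its $\mathsf{hb}$-predecessors. The result is a partial execution in which $w$ and $r$ race, a contradiction.

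So replacing $\prec$ by $\mathsf{hb}$ gives a partial execution. It has no race, and therefore neither does the original graph. ∎

### A.2 Adequacy

Let $C$ be an $I$-context, and $X$ an execution of $C(B_1)$ that reaches the hole. The *script of $X$* consists of the two markers and the context's actions on $V$, with their links, ordered by $\mathsf{hb}$. An update generated by $\mathtt{rmw}_f$ is labelled $f$. One generated by an LL-SC pair is labelled with its single transition.

This is an $I$-script. Restricting $X$ to $V$ and the markers gives a full run of $B_1$ on it.

**LEMMA 8 (COMPOSITION).** *Let $Y$ be a run of $B_2$ on the script of $X$. Then $C(B_2)$ has a loose partial execution that contains $Y$ with its order unchanged. If $Y$ is full, this execution is complete and has the context actions of $X$, ordered as in $X$.*

*Proof.* Initial writes are least throughout, so we leave them implicit. Let $D$ be the completed nodes of $Y$. Let $K$ be the set of context actions and markers $e$ of $X$ such that every node in ${\downarrow}e$ lies in $D$. The nodes in $K$ are exactly $D$. We take the actions of $K$ together with those of $Y$.

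These form a prefix of a pre-execution of $C(B_2)$. The set $K$ is downward closed among context actions. Actions sequenced after the hole occur only if $\mathsf{ret}\in D$, and then $B_2$ has ended in the same local state as $B_1$. For each stray $\tilde u$, the context actions sequenced before $u$ lie in $K$. So the command that generated $u$ is reached, and it can generate $\tilde u$. No included action is sequenced after a stray.

Let $H$ be the transitive closure of two kinds of edge. The *$Y$-edges* are the order of $Y$. The *$X$-edges* are $\mathsf{hb}(X)$ on $K$, and the pairs $(e,\tilde u)$ where $e\in K$ happens before $u$ in $X$. Each kind is transitive, so we need only consider paths on which they alternate.

- On a path between actions of $Y$, each $X$-edge has both ends in $Y$. It therefore starts in $D$, and is also a $Y$-edge. So $H$ agrees with $Y$ on its actions.
- A path between elements of $K$ contains no stray. Indeed, a $Y$-edge from a stray ends outside $K$, and no $X$-edge starts outside $K$. Each $Y$-edge on the path thus joins two nodes of $D$, and is also an $X$-edge. So $H$ agrees with $X$ on $K$.

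In particular $H$ is irreflexive, and it contains $\mathsf{sb}$. Take $\mathsf{rf}$ and $\mathsf{mo}$ from $Y$ for variables in $V$, and from $X$ for the others. The axioms hold variable by variable. If $Y$ is full, then $K$ contains all context actions of $X$. ∎

*Proof of (3) ⇒ (1).* Let $C(B_2)$ be safe, and let $X$ be an execution of $C(B_1)$. If $X$ does not reach the hole, it is also an execution of $C(B_2)$. Otherwise let $\Sigma$ be its script.

By Lemmas 7 and 8, $\Sigma\notin\mathsf{Race}(B_2)$. Since $\Sigma$ does not separate the blocks, $X$ has no race on $V$, and $B_2$ has a full run on $\Sigma$. Apply both lemmas to that run. They show that the context actions of $X$ have no race, and give an execution of $C(B_2)$ matching $X$. ∎

The implication (2) ⇒ (3) is immediate from the definitions.

### A.3 Context construction

Fix an $I$-script $\Sigma$. For each node $u$, take a fresh atomic flag $h_u$ and a fresh atomic watchdog $g_u$. The code of $u$ has three parts, which use fresh scratch locals.

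- $\mathsf{pre}(u)$ requires $\mathtt{load}(h_v)=1$ for each $v<u$. It then performs $\mathtt{store}(g_v,1)$ for each $v$ with $u\not\le v$.
- $\mathsf{do}(u)$ executes the command of $u$, using its label if it is an update, and requires the scripted outcome. For $\mathsf{call}(\sigma)$ it sets the locals to $\sigma$. For $\mathsf{ret}(\sigma')$ it requires them to equal $\sigma'$.
- $\mathsf{post}(u)$ requires $\mathtt{load}(g_u)=0$ and then performs $\mathtt{store}(h_u,1)$.

The context $C_\Sigma$ is a parallel composition. One thread runs the code of $\mathsf{call}$, the hole, and the code of $\mathsf{ret}$. A store $s=\mathsf W(x,b)$ with link $\ell=\mathsf R(x,a)$ is run by two threads, with fresh flags $m_\ell$ and $m_s$:

```
main:    pre(ℓ); require LL(x) = a; store(m_ℓ,1);
         require load(m_s) = 1; require SC(x,b); post(s)

helper:  require load(m_ℓ) = 1; post(ℓ); pre(s); store(m_s,1)
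```

Every other node has a thread of its own. A final thread requires $\mathtt{load}(h_u)=1$ for all $u$ and then writes an observable variable $o$.

Windows arise only from linked stores and have length two, so $C_\Sigma$ is an $I$-context. For every node, the three parts occur in $\mathsf{hb}$ order, each only if the previous one has completed.

**LEMMA 9 (CONSTRUCTION).** *For either block $B$, the program $C_\Sigma(B)$ is safe if and only if $\Sigma\notin\mathsf{Race}(B)$. If it is safe, it can write $o$ if and only if $\Sigma\in\mathsf{Pass}(B)$.*

*Proof.* *From executions to runs.* Given an execution, let $D$ be the set of nodes $u$ for which $\mathtt{store}(h_u,1)$ occurs. Identify $u\in D$ with the action of $\mathsf{do}(u)$, placing the markers at their $\mathsf{do}$ parts. The flags make $D$ downward closed. They also put each executed $\mathsf{do}(u)$ after all predecessors of $u$, which lie in $D$.

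Suppose $\mathsf{do}(u)$ happens before $v\in D$, with $u\ne v$. If $u\not<v$, a store of $1$ to $g_v$ happens before the load that read its initial value, contradicting COH. So $u<v$ and $u\in D$. Hence $\mathsf{hb}$ coincides with $<$ on $D$, and no action of an uncompleted node precedes a node of $D$.

Keep the actions on $V$ and the markers in $D$. Discard the atomic loads generated by uncompleted nodes. None of these is a link, because an SC waits for its LL node to complete. The result is a run, whose strays are the remaining actions of uncompleted nodes. It retains every race, and it is full if $o$ was written.

*From runs to executions.* Given a run, replace each $u\in D$ by the chain of actions of its code. Replace each stray by the chain for its $\mathsf{pre}$ and $\mathsf{do}$ parts. The accesses to $m_u$ belong to the chain of $u$. Order the chains and block actions as in the run. This order contains $\mathsf{sb}$.

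Let each flag load read the corresponding store, which precedes it. Let each watchdog load read the initial value, and order the writes to each watchdog by any linear extension. The load of $g_u$ satisfies COH. The only chains at or before that of $u$ belong to nodes $v\le u$, and these do not write $g_u$.

We obtain a loose partial execution. If the run has a race, the program is unsafe by Lemma 7. If the run is full and the program is safe, append the final thread and apply Lemma 7 to get an execution that writes $o$. ∎

*Proof of (1) ⇒ (2).* Let $\Sigma\notin\mathsf{Race}(B_2)$ be an $I$-script. Then $C_\Sigma(B_2)$ is safe, so $C_\Sigma(B_1)$ is safe, and $\Sigma\notin\mathsf{Race}(B_1)$. If $\Sigma\in\mathsf{Pass}(B_1)$, then $C_\Sigma(B_1)$ can write $o$. So can $C_\Sigma(B_2)$, which gives $\Sigma\in\mathsf{Pass}(B_2)$. ∎

## B Lemmas on Patterns

In a consistent graph, let $P$ be a downward-closed set containing the initial writes, and $Q$ an upward-closed set. Suppose every element of $P$ precedes every element of $Q$. To *insert* an action is to order it after exactly $P$ and before exactly $Q$. This leaves the order on existing actions unchanged.

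**LEMMA 10 (INSERTION).** *Let $x$ be atomic. Each of the following insertions preserves consistency.*

- **(L)** *A load of $x$ that reads the $\mathsf{mo}$-last write to $x$ in $P$.*
- **(S)** *A store $e$ to $x$, placed immediately after a write $w$ in $\mathsf{mo}$. Every read of $x$ in $Q$ whose source is $w$ or earlier is redirected to $e$. We assume that:*
  1. *the writes to $x$ in $P$ are $w$ or earlier in $\mathsf{mo}$, and those in $Q$ are later;*
  2. *the redirected reads have the value of $e$;*
  3. *a link is redirected if and only if its source is $w$.*

  *If $w\in P$, then $e$ may instead be an update reading from $w$.*
- **(G)** *A store of any value to $x$, placed immediately before an unlinked write $w'$ in $\mathsf{mo}$. We assume that $w'$ precedes all of $Q$, and is $\mathsf{mo}$-later than every write to $x$ in $P$.*

*Proof.* (L) is immediate.

For (S), assumption 1 gives MO and assumption 2 gives RF. For COH, a redirected read has moved to a later source. Every other read of $x$ in $Q$ has a source later than $e$, and reads outside $Q$ do not follow $e$. For ATOM, the only adjacency disturbed is that between $w$ and its successor. If the successor is linked, its link now reads from $e$. No other link changes. If $e$ is an update, its own read satisfies RF since $w\in P$, COH by assumption 1, and ATOM by its position.

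For (G), apply (S) to the $\mathsf{mo}$-predecessor $w$ of $w'$. Assumption 1 follows from MO and the hypothesis. No read is redirected, by COH. No link reads from $w$, because $w'$ is unlinked. ∎

Now let $B_1$ and $B_2$ be built as in §5. An execution $X$ of $C(B_1)$ that completes $t$ is *covered* if inserting actions turns $t$ into one of the alternatives, giving a consistent graph whose order contains $\mathsf{sb}$. Reads may be redirected, but the order on non-atomic and observable actions must stay the same.

**LEMMA 11 (PATTERNS).** *Let $C(B_2)$ be safe.*

1. *If an execution of $C(B_1)$ completes $t$, the past of the block's last action has no race.*
2. *If every such execution is covered, then $C(B_1)\preccurlyeq C(B_2)$.*

*Proof.* The past in (1) is a partial execution of $C(B_2)$ with index $0$, so Lemma 7 applies.

For (2), note that the source of an atomic load $e$ is the last write to its variable in ${\downarrow}e$. By (L), we can therefore repeat any atomic load of the block immediately after itself.

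Suppose $X$ completes $t$ and is covered by $s_i$. Repeating the first load of $z$ another $i$ times selects $s_i$, and gives a loose execution of $C(B_2)$. Suppose instead that $X$ does not complete $t$. If its second load of $z$ returns $0$, repeat that load $m$ times, so that $B_2$ also abandons the selection. Otherwise $X$ is already an execution of $C(B_2)$.

In every case the final local states agree, as does the order on the non-atomic and observable actions of $X$. By Lemma 7, $X$ has no race and is matched. ∎

To prove invalidity, we use *test contexts* of the following form, where the $o_j$ are observable:

```
store(x,c);
(   store(z,1)
 || {-}; require r = 1; T0; store(o0,1)
 || T1; store(o1,1)
 || T2; store(o2,1)   )
```

Unspecified $T_j$ are empty. The first store prevents any thread from reading the initial value of $x$. An execution *succeeds* if it writes every $o_j$. It suffices to show that $C(B_1)$ can succeed, while $C(B_2)$ is safe and cannot. A successful execution of $C(B_2)$ would have to complete an alternative.

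## C Proofs of Theorems 2, 3 and 5 (value-based instructions)

### C.1 Replacing instructions

**LEMMA 12 (RELABELLING).** *Let $\Sigma$ separate $B_1$ from $B_2$. Obtain $\Sigma'$ by changing the label $g$ of each non-fence update to some $f$ that contains the node's transition. Then $\Sigma'$ also separates the blocks in each of these cases:*

1. *both blocks are atomic;*
2. *$f\subseteq g\cup\mathsf{id}$ at every relabelled node;*
3. *$\Sigma$ has no linked stores, and $B_2$ is as in Theorem 5.*

*Proof.* The scripts have the same full runs. So it suffices to turn a racy run of $B_2$ on $\Sigma'$ into one on $\Sigma$. In case (1) there are no racy runs.

In case (2), delete the stray identity updates one at a time, redirecting the readers of each to its source. The source has the same value, precedes those readers, and is the immediate $\mathsf{mo}$-predecessor of the deleted update. All four axioms are therefore preserved, and so is the race. Each remaining stray update performs a transition of its original label.

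In case (3), delete all stray updates other than fences. The surviving actions that followed a deleted one are strays and a suffix of the block's actions. If that suffix is non-empty, then $\mathsf{ret}\notin D$.

Leave the fences as they are. On the other variables, remove these surviving actions, which leaves a downward-closed set. Then put them back one at a time, in an order compatible with $\prec$ and with $\prec$ unchanged. An atomic store goes last in $\mathsf{mo}$, and a load reads a latest write among its predecessors. The block recomputes its values as it goes. Having no conditionals, it performs the same kinds of access to the same variables.

The resulting graph is consistent and has the same race. Its only stray updates are fences, so it is a run on $\Sigma$. ∎

Suppose $B_1\not\preccurlyeq_G B_2$. By Theorem 1, some $G$-script separates the blocks. The conditions of Theorems 2, 3 and 5 let us relabel it to an $F$-script as in cases (1), (2) and (3) respectively. Hence $B_1\not\preccurlyeq_F B_2$. This proves Theorem 5, and sufficiency in Theorems 2 and 3.

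### C.2 Necessity in Theorem 2

Let $(a,b)\in g\in G$ with $(a,b)\notin\bigcup F$, and take the transformation of §6.1. Write $w_0$ for the store $\mathsf W(x,a)$ in $\pi$, and $e$ for the block's update.

*Validity against $F$.* Take an execution that completes the target in an $F$-context. Let $w_1,\dots,w_j$ be the writes strictly between $w_0$ and $e$ in $\mathsf{mo}$. They all belong to the context.

- Suppose $j=0$. Then $e$ reads from $w_0$, so every write to $y$ in ${\downarrow}e$ is the block's $\mathsf W(y,0)$ or precedes it. Apply (L) with $P={\downarrow}e$ and $Q={\uparrow}\mathsf{ret}$ to obtain (1a).
- Suppose some $w_i$ with $i\ge1$ is unlinked. The last such write precedes $e$, through a chain of updates. Apply (G) to it, with $P={\downarrow}w_0$ and $Q={\uparrow}e$, to obtain (1b).
- Otherwise $w_1,\dots,w_j$ is a non-empty chain of updates, preceding $e$, that leads from $a$ to $b$. If all its values were in $\{a,b\}$, one of its transitions would be $(a,b)$. So some $w_i$ writes a value outside $\{a,b\}$. Apply (L) with $P={\downarrow}w_i$ and $Q={\uparrow}e$ to obtain (1c).

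The execution is covered in each case, and Lemma 11 gives validity.

*Invalidity against $G$.* Use the test context with the value $c$ of §6.1 and

```
T1:  require load(x) = a; store(y,1); require rmw_g(x) = a
```

There are no non-atomics, so both programs are safe. The target succeeds when $T_1$ runs between $w_0$ and $e$.

Suppose $C(B_2)$ succeeds, and let $u$ be the update of $T_1$. The block's writes to $x$ other than $w_0$ have value $c\notin\{a,b\}$. Hence the load of $T_1$ and $u$ both read from $w_0$. The update $e$ reads $b$, and by ATOM it cannot also read from $w_0$. So it reads from $u$, and $w_0,u,e$ are consecutive in $\mathsf{mo}$.

This leaves no position for the store of (1b) and no source for the load of (1c). Finally, $\mathsf W(y,0)\prec\mathsf W(y,1)\prec e$, so COH forbids the load of (1a). ∎

### C.3 Necessity in Theorem 3

Let $(a,b)\in g\in G$, and suppose no $f\in F$ satisfies $(a,b)\in f\subseteq g\cup\mathsf{id}$. Take the transformation of §6.2. Write $w_0$ and $\rho$ for the first and last actions of $\pi$, and $\alpha$ for the load $\mathsf R(q,1)$.

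*Validity against $F$.* Let $C$ be an $F$-context with $C(B_2)$ safe, and let $X$ complete the target. The block's read of $d$ has a context write $\delta$ as its source. All $\mathsf{hb}$-paths into that read pass through $\alpha$, so $\delta\prec\alpha$.

By Lemma 11(1), $\delta$ is ordered with the block's write to $d$, and by COH it comes second. All paths out of that write pass through $\rho$. Therefore

$$\rho\prec\delta\prec\alpha.$$

Extend $w_0$ to a maximal sequence $w_0,\dots,w_j$ in which each $w_{i+1}$ is an update that reads from $w_i$, writes $a$, and satisfies $\rho\not\prec w_{i+1}$. If $a=b$, also require $w_{i+1}\prec\alpha$. These writes are consecutive in $\mathsf{mo}$. Let $u$ be the update that reads from $w_j$, if there is one. Note that $w_0$ is the last write to $x$ in ${\downarrow}\rho$.

**Case 1: $u$ does not exist, or $\rho\prec u$.** Let $Q={\uparrow}\alpha\cup{\uparrow}u$, omitting the second term if there is no $u$. Let $P={\downarrow}\rho$ if $a\ne b$, and $P={\downarrow}\rho\cup{\downarrow}w_j$ if $a=b$. Every element of $P$ precedes every element of $Q$. We insert $\theta$ after $w_j$ by (S), checking its assumptions in turn.

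1. The writes to $x$ in $P$ are $w_j$ or earlier. Every element of $Q$ follows $\rho$, so it follows $w_0$ and is none of $w_0,\dots,w_j$. The writes to $x$ in $Q$ are thus later than $w_j$.
2. By COH, each redirected read has one of $w_0,\dots,w_j$ as its source, and so has value $a$.
3. The links with these sources are $w_1,\dots,w_j$, which are outside $Q$, and $u$, which is inside.

So $X$ is covered by (2a).

**Case 2: $\rho\not\prec u$ and $u\prec\alpha$.** By maximality, $u$ writes a value other than $a$. Apply (L) with $P={\downarrow}\rho\cup{\downarrow}u$ and $Q={\uparrow}\alpha$. The new load reads from $u$, so $X$ is covered by (2b).

**Case 3: $\rho\not\prec u$ and $u\not\prec\alpha$.** We show that this is impossible. Since $\rho\prec\delta\prec\alpha$, the actions $u$ and $\delta$ are unordered.

Let $f\in F$ be the instruction of $u$. If $f\subseteq g\cup\mathsf{id}$, then $f(a)\in\{a,b\}$. When $a\ne b$, maximality excludes $f(a)=a$. So $f(a)=b$ in either case, contrary to our assumption on $F$. Hence $f$ has a transition $(v,v')\notin g\cup\mathsf{id}$.

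Restrict $X$ to the downward-closed set ${\downarrow}\delta\cup({\downarrow}u\setminus\{u\})$. This contains $\rho$ and all predecessors of $u$, but neither $\alpha$ nor $u$. Extend it by four actions:

1. the block stores $v$ to $x$, last in $\mathsf{mo}$;
2. the command of $u$ reads that store and writes $v'$;
3. the block reads $v'$ from this update;
4. the block writes $d$.

The predecessors of the last action are new or lie in ${\downarrow}\rho\cup{\downarrow}u$. They do not include $\delta$, so it races with $\delta$. Repeat the first load of $z$, as in Lemma 11, to select this instance of (2c). We obtain a loose partial execution of $C(B_2)$ with a race, contradicting Lemma 7.

Lemma 11 now gives validity.

*Invalidity against $G$.* Use the test context with some $c\notin\{a,b\}$, a fresh variable $y$, and

```
T0:  require load(y) = 0; require load(x) = b
T1:  store(y,1); require rmw_g(x) = a; require load(p) = 0
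T2:  require load(p) = 1; storeNA(d,1); store(q,1)
```

Let $u$ be the update of $T_1$, when it occurs.

The target succeeds as follows. The block synchronises with $T_2$ through $p$ and $q$, the update $u$ reads from $w_0$, and $T_0$ reads $x$ from $u$. The load of $p$ in $T_1$ and the load of $y$ in $T_0$ read initial values. This is consistent, because neither follows the corresponding store.

Next, $C(B_2)$ is safe. The write to $d$ in $T_2$ follows the one in $\pi$, and precedes any read of $d$ by the block. The only other access to $d$ ends (2c). To reach it, the block must read $v'\ne v$ after storing $v$. The only write that can follow that store in $\mathsf{mo}$ is $u$, which would then read from it. This gives $(v,v')\in g$, which (2c) excludes. So (2c) never reaches its last action.

Finally, suppose $C(B_2)$ succeeds. The check on $p$ gives $\rho\not\prec u$, so $u$ reads from $w_0$. The check on $y$ shows that the block does not read from $u$. This excludes (2b).

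If $a=b$, the update $\theta$ would have to read from $w_0$ as well, violating ATOM. If $a\ne b$, the store $\theta$ follows $u$ in $\mathsf{mo}$, so $T_0$ reads $a$ rather than $b$. This excludes (2a). ∎

## D Proof of Theorem 6 (LL-SC)

*The equivalences.* By Theorem 1, $\mathsf{LL}_0$ is equivalent to the set of all instructions, and hence to $\mathsf{CAS}$ by Theorem 3. Likewise $\mathsf{LL}_2\equiv\mathsf{LL}_\infty$, because they have the same scripts.

To dispense with $\mathtt{rmw}$, relabel a separating script with CAS instructions by Lemma 12(2). In $C_\Sigma$, implement each CAS by an LL-SC pair with an empty window. A failing pair generates only an atomic load and stops its thread, so the proof of Lemma 9 is unchanged.

Every $\mathsf{LL}_k$-context is an $\mathsf{LL}_{k+1}$-context. It remains to show that the transformation of §7 separates the two for $k\in\{0,1\}$. Write $w_0$ for the last store of $\pi$, and $\alpha$ for the final load $\mathsf R(x,1)$.

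*Validity against $\mathsf{LL}_k$.* Take an execution that completes the target. Let $w_1,\dots,w_j$ be the writes after $w_0$ in $\mathsf{mo}$, up to and including the source of $\alpha$. If one is unlinked, the last such write precedes $\alpha$. Then (G), with $P={\downarrow}w_0$ and $Q={\uparrow}\alpha$, gives (3a).

Otherwise $w_0\prec w_1\prec\dots\prec w_j\prec\alpha$. Let $w$ be the first of these with a non-zero value. Let $\ell$ be its link and $w^-$ the source of $\ell$. Then $w^-$ has value $0$, and $w_0\preceq w^-\prec\ell$.

For each $i\le k$, let $\eta_i$ be the $\mathsf{mo}$-last write to $y_i$ in ${\downarrow}w$. If some $\eta_i$ has value $0$, two applications of (L) between ${\downarrow}w$ and ${\uparrow}\alpha$ give (3b).

Otherwise all $k+1$ writes $\eta_i$ are non-zero. Choose one outside the window of $w$. We claim that we may assume $\eta_i\prec\ell$.

If $w$ is an update, then $\ell=w$ and the claim holds. If not, the window consists of one action $e$, and the definition of $\mathsf{hb}$ gives

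$${\downarrow}w=\{w\}\cup{\downarrow}e,\qquad{\uparrow}\ell=\{\ell\}\cup{\uparrow}e.$$

Order every element of ${\downarrow}e\setminus\{\ell,e\}$ before $\ell$. This includes $\eta_i$. By the second equation the result is still a strict partial order, and all new pairs end at the load $\ell$, which is atomic and unobservable. Only COH at $\ell$ could be affected. It still holds, because any write to $x$ that precedes $w$ is $w^-$ or earlier in $\mathsf{mo}$. This proves the claim.

Now let $P={\downarrow}\eta_i\cup{\downarrow}w_0$ and $Q={\uparrow}\ell$, so that $\alpha\in Q$. Since $P\subseteq{\downarrow}w$, rule (L) inserts a load of $y_i$ that reads from $\eta_i$. Add this load to $P$, and insert $\mathsf W(x,0)$ after $w^-$ by (S).

Assumption 1 holds by COH at $\ell$ and by MO. All elements of $Q$ follow $w^-$, so every redirected read has source $w^-$ and value $0$. The only link with that source is $\ell$, which lies in $Q$. This gives (3c). The execution is covered in every case, so Lemma 11 applies.

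*Invalidity against $\mathsf{LL}_{k+1}$.* Use the test context with $c=2$ and

```
T1:  require LL(x) = 0; store(y_0,1); ...; store(y_k,1); require SC(x,1)
```

Both programs are safe. The target succeeds when $T_1$ runs between $w_0$ and $\alpha$.

In a successful execution of $C(B_2)$, the load $\alpha$ must read from the SC, and the LL must read a store of $0$ by the block. In (3a) and (3b), the only such store is $w_0$. In (3c), the block reads $y_i$ from $T_1$ before its second store of $0$. That store therefore follows the LL, and again the LL reads from $w_0$.

So the SC immediately follows $w_0$ in $\mathsf{mo}$. The extra store in (3a) or (3c) is then later than the SC and precedes $\alpha$, violating COH. In (3b), the extra load of $x$ must read from the SC. This gives $\mathsf W(y_i,0)\prec\mathsf W(y_i,1)\prec\mathsf R(y_i,0)$, which also violates COH. Hence $C(B_2)$ cannot succeed. ∎
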